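# Nearly Optimal Approximation Spaces from a Single Sampling Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

*Slow feature analysis* (SFA) and other Laplacian methods build basis functions for *reinforcement learning* (RL) from the trajectory of one *sampling policy*. Böhmer et al. (2013) hypothesized that the *diffusion distance* behind these features is the ideal metric for RL. They saw that the features depend strongly on sampling, and asked whether some sampling policy is best for control. This article proves that a nearly optimal one exists in every finite, communicating environment whose transitions can be repeated and undone in bounded expected time. The dynamics may be stochastic, and nothing is assumed about dimension, curvature or smoothness of rewards. For one *balanced* policy and all $p$ at once, (i) the first $p$ slow features approximate all optimal value functions, in the supremum norm, within a factor $O(\log^{3/2}p\,\log\log p)$ of the best $p$-dimensional space, and (ii) they steer the agent between any two regions they resolve with overhead $O(\log p\log\log p)$. Neither factor depends on the discount factor or on the number $n$ of states. Moreover, (iii) a Hellinger form of the diffusion distance reproduces the metric of optimal values with distortion $O(\log n)$, which no Euclidean representation can improve in general. Under the uniform random policy all three statements fail by polynomial factors.

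**Keywords:** reinforcement learning, slow feature analysis, diffusion distance, importance sampling, Kolmogorov width

## 1. Introduction

Linear RL methods choose value functions from an *approximation space* spanned by a few basis functions. If this space is to serve many tasks, it has to be built before the rewards are known. *Proto-value functions* (Mahadevan and Maggioni, 2007), SFA (Wiskott and Sejnowski, 2002) and their neural successors (Wu et al., 2019) do this by following a sampling policy and keeping the functions that change most slowly along its trajectory.

These features describe how the sampling policy diffuses, but they are used to represent optimal behavior. Böhmer et al. (2013) proposed diffusion distances as the link between the two. Their theory covers the values of the sampling policy only, and they note that it does not relate diffusion distance to approximation error. In their robot experiments, uniform sampling gave features that ignored part of the state, and *importance weights* had to be tuned by hand. Their Section 6.1 asks whether an optimal sampling distribution exists, and their Section 6.2 suggests the worst-case supremum norm error as a criterion. This article answers the question under that criterion, for the optimal value functions of all tasks.

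### 1.1 Approximation Spaces

Existing guarantees for Laplacian features restrict the policy or the reward. Petrik (2007) and Giorgi et al. (2026) bound errors of policy evaluation. Ollivier (2025) identifies optimal features when control is strongly regularized toward the sampling policy. Chandrasekar and Machado (2026) treat optimal values for smooth rewards, with a bound that grows with the horizon. Schüler et al. (2025) study experimentally how sampling affects the approximation of optimal values by slow features. Shehmar et al. (2026) and Hauri et al. (2026) plan with distances between scaled Laplacian features. These works do not provide a sampling policy whose features compete with the best basis for unregularized control.

### 1.2 Diffusion Geometry

Heat kernels recover the geometry of a manifold under regularity assumptions (Bérard et al., 1994; Jones et al., 2008). Kajino and Murugan (2023) study changes of metric and measure that make a diffusion nearly Gaussian, assuming doubling and a Harnack inequality. Without any assumptions, $n$ points embed into Euclidean space with distortion $O(\log n)$ (Bourgain, 1985), and the distortion can be made to depend on the rank of a point instead of $n$ (Elkin et al., 2018). Those embeddings are built for the purpose and do not come from a diffusion.

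The closest earlier work concerns electrical networks. Schild et al. (2018) showed that currents are short on average, and Gurel-Gurevich et al. (2026) obtained the tight bound with a heat kernel entropy argument. Goranci et al. (2026) proved that every undirected graph has one choice of resistances whose currents form an $O(\log n)$-competitive routing. For deterministic reversible environments and all $n$ features, the navigation result below (Theorem 10(i)) is essentially their theorem and is not claimed as new.

Two tools used here are classical. Entropy controls the average gradient of a heat kernel and the speed of a random walk (Erschler and Karlsson, 2010; Benjamini et al., 2015). A fixed point turns bounds on an average into uniform bounds (Hartman and Stampacchia, 1966), much as in optimal design (Kiefer and Wolfowitz, 1960).

### 1.3 Contributions

1. Every communicating environment has a *balanced* policy, whose diffusion representation changes slowly under *every* policy (Section 4.1). Capping the heat kernel makes this statement independent of the number of states.
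2. A pairwise inequality bounds the cost of moving between two distributions by their diffusion distance. With balance, it shows that diffusion distance is a nearly ideal metric (Section 4.2).
3. The first $p$ slow features of a balanced policy are nearly optimal for value approximation and suffice for navigation at their resolution. The losses are polylogarithmic in $p$ (Sections 4.3 and 4.4).

Section 5 gives lower bounds. Section 6 discusses computation and what remains open, and Section 7 summarizes. Throughout, $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

## 2. Reinforcement Learning

This section introduces the tasks and the benchmarks against which slow features are measured.

### 2.1 Environments and Tasks

An *environment* has a set $\mathcal X$ of $n\ge2$ states, a finite action set $\mathcal A$ and a transition kernel $P(y|x,a)$. It is assumed to be *communicating*: every state can be reached from every other. Let $\vec T(x,G)$ be the least expected number of steps from $x$ to a set or state $G$, and define the metric

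$$T(x,y):=\max\{\vec T(x,y),\vec T(y,x)\}.$$

Two distinct states form an *edge* if some action leads from one to the other with positive probability. Let $d$ be the distance in this undirected graph; "Lipschitz" always refers to $d$. The *recovery time* $\kappa$ is the largest value of $T$ on an edge, so

$$d\le T\le\kappa d .$$

Mazes and all other deterministic environments with reversible moves have $\kappa=1$. A grid robot that can only advance or turn by $45^\circ$ has $\kappa\le9$. The results hold for every $\kappa$, and the dependence on it is displayed.

A *task* is either a discounted problem, with rewards $r(x,a)\in[0,1]$ and any discount factor $\gamma<1$, or the problem of reaching a nonempty set $G$, with optimal value $-\vec T(\cdot,G)$. Let $\mathcal V$ be the set of optimal value functions of all tasks.

### 2.2 Ideal Metrics and Approximation Spaces

The error of a linear space $\mathcal F$, and the best error attainable with $p$ basis functions (the *Kolmogorov width*), are

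$$\operatorname{err}(\mathcal F):=\sup_{V\in\mathcal V}\inf_{f\in\mathcal F}\|V-f\|_\infty,\qquad w_p:=\inf_{\dim\mathcal F\le p}\operatorname{err}(\mathcal F).$$

Order the states as *landmarks* $z_1,\dots,z_n$ by farthest-first traversal (Gonzalez, 1985). That is, $z_1$ is arbitrary, and $z_{p+1}$ attains $r_p:=\max_x d(x,\{z_1,\dots,z_p\})$.

**Lemma 1** *For all states, $\sup_{V\in\mathcal V}|V(x)-V(y)|=T(x,y)$. For $1\le p<n$, one has $w_p\ge r_p/2$ and $\max_{x,y}d(x,y)\le3p\,r_p$.*

**Proof** See Appendix A. ■

Thus $T$ is the ideal metric: two states are close exactly when their optimal values are close in every task. The *distortion* of a metric $D$ is $\max(D/T)\cdot\max(T/D)$, with maxima over pairs of distinct states.

### 2.3 Steady States and Round Trips

Let $\mathcal M$ be the polytope of distributions $\nu$ on $\mathcal X\times\mathcal A$ with $\sum_a\nu(y,a)=\sum_{x,a}\nu(x,a)P(y|x,a)$ for all $y$. These are the steady states of all policies. For a function $G$ of two states, write

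$$\mathbb E_\nu[G]:=\sum_{x,a,y}\nu(x,a)P(y|x,a)\,G(x,y).$$

For $x\ne y$, travel optimally from $x$ to $y$ and back. The normalized expected state-action counts of this *round trip* form an element $\nu_{xy}\in\mathcal M$. The trip has expected length at most $2T(x,y)$. For any pseudometric $D$, the triangle inequality therefore gives $2D(x,y)\le2T(x,y)\,\mathbb E_{\nu_{xy}}[D]$, and hence

$$D(x,y)^2\le T(x,y)^2\;\mathbb E_{\nu_{xy}}[D^2].\tag{1}$$

## 3. Basis Function Construction

### 3.1 Slow Feature Analysis

Let the sampling policy $\tau$ have an irreducible chain $P^\tau$, with steady state $\eta\in\mathcal M$ and state marginal $\xi$. Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ are taken with respect to $\xi$. Put

$$c(x,y):=\tfrac12\big(\xi(x)P^\tau(y|x)+\xi(y)P^\tau(x|y)\big),\qquad Lf(x):=\sum_y\frac{c(x,y)}{\xi(x)}\big(f(x)-f(y)\big).$$

Then $\sum_yc(x,y)=\xi(x)$. With $\nabla_e$ the difference across an edge $e$, define

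$$\mathcal E(f,g):=\langle f,Lg\rangle=\sum_ec_e\nabla_ef\,\nabla_eg,\qquad \mathcal E(f):=\mathcal E(f,f).$$

The *slowness* of $f$ is $\mathbb E_\eta[(f(x)-f(y))^2]=2\mathcal E(f)$. In the limit of infinite data, the slow features are therefore the orthonormal eigenfunctions $\phi_0=1,\phi_1,\dots$ of $L$, with eigenvalues $0=\lambda_0<\lambda_1\le\dots$ (Böhmer et al., 2013, Lemma 5). The same features result from reweighting other data to $\eta$ by importance sampling. The approximation space is

$$\mathcal F_p:=\operatorname{span}\{\phi_0,\dots,\phi_{p-1}\}.$$

### 3.2 Diffusion Distances

A *density* is a function $\alpha\ge0$ with $\langle\alpha,1\rangle=1$. The semigroup $H_t:=e^{-tL}$ preserves densities and contracts the norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The future of state $x$ at time $t$ has the density

$$\mu_x^t(z):=\sum_ie^{-t\lambda_i}\phi_i(x)\phi_i(z).$$

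It satisfies $H_tf(x)=\langle f,\mu^t_x\rangle$, $\mu_x^t(z)=\mu_z^t(x)$ and $\mu^t_x\le1/\xi(x)$.

**Definition 2** *The diffusion distance with cap $b\in[1,\infty]$ is given by*

$$D_b(x,y)^2:=\int_0^\infty\Big\|\sqrt{\mu_x^t\wedge b}-\sqrt{\mu_y^t\wedge b}\Big\|_2^2\,dt,$$

*where $\wedge$ denotes the minimum. Write $D:=D_\infty$.*

Each $D_b$ is a Euclidean distance determined by the slow features and their slowness, and it is nondecreasing in $b$. Unlike the distance of Coifman et al. (2005), it compares square roots of densities (compare Moon et al., 2019). The roots matter. Without them the uncapped integral is half the effective resistance, which itself obeys the triangle inequality. For $\kappa=1$ the distortion would then be at least the square root of the diameter, under every policy.

### 3.3 Balanced Sampling

Fix a spanning tree rooted at $z_1$. Let $z_i'$ be the parent of $z_i$, and let $z_1'$ be any neighbor of $z_1$. Let $\eta_0$ be the mixture of the round trips $\nu_{z_iz_i'}$ with weights proportional to $i^{-2}$. A steady state $\eta\ge\eta_0/2$, and its policy $\tau(a|x)=\eta(x,a)/\xi(x)$, are called *admissible*. Put

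$$B_p:=16\kappa p^2,\qquad\Lambda_p:=\ln B_p,\qquad\varepsilon_p:=20\,\kappa\,r_p\sqrt{\Lambda_p}\,\ln\Lambda_p .$$

Admissible policies are irreducible and give each of the first $p$ landmarks mass at least $1/B_p$ (Lemma 15).

**Definition 3** *An admissible policy is "balanced" if its diffusion distances satisfy, for all $\nu\in\mathcal M$ and all finite $b\ge16$,*

$$\mathbb E_\nu[D^2]\le2\ln n,\qquad\mathbb E_\nu[D_b^2]\le64\ln b\,(\ln\ln b)^2 .$$

In words, no behavior moves quickly through the representation in the long run. By (1), a balanced policy satisfies

$$D\le\sqrt{2\ln n}\;T,\qquad D_{B_p^2}\le20\sqrt{\Lambda_p}\,\ln\Lambda_p\;T.\tag{2}$$

## 4. Theoretical Analysis

This section shows that balanced policies exist, and derives from balance alone the guarantees for metric, approximation and control.

### 4.1 Existence of Balanced Policies

Every policy moves slowly through its *own* representation.

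**Lemma 4** *Every irreducible policy satisfies $\mathbb E_\eta[D_b^2]\le\frac12\min\{\ln n,\,1+\ln b\}$.*

**Proof** See Appendix A. ■

Now consider an agent that computes its representation and then adopts the behavior that changes this representation fastest. At a fixed point of this loop, the fastest behavior is one that the agent already follows half of the time. Lemma 4 then bounds the speed of all behaviors.

**Theorem 5** *Every communicating environment has a balanced policy. If $\kappa=1$, it can be chosen with a self-adjoint transition operator.*

**Proof** See Appendix A. ■

### 4.2 Diffusion Metric

By (2), close states have similar futures. For the converse, define

$$N(u):=\sum_ec_e|\nabla_eu|.$$

This is the total length of the flow driven by a potential $u$. If $g$ has mean zero and $f$ is 1-Lipschitz, then $\langle f,g\rangle=\mathcal E(f,L^{-1}g)$. Since also $N(u)^2\le\mathcal E(u)$,

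$$|\langle f,g\rangle|\le N(L^{-1}g)\le\|g\|_2/\sqrt{\lambda_1}.\tag{3}$$

The next lemma holds for every irreducible policy. It says that distributions with similar futures are joined by a short flow.

**Lemma 6** *Let $\alpha,\beta$ be densities bounded by $B\ge16$, and let $\lambda_1t_0\ge B^{-2}$. Then*

$$N\big(L^{-1}(\alpha-\beta)\big)^2\lesssim\ln B\,\Big(t_0+\int_0^{B^3t_0}\big\|\sqrt{H_t\alpha}-\sqrt{H_t\beta}\big\|_2^2\,dt\Big).$$

**Proof** See Appendix A. ■

**Theorem 7** *Let the sampling policy be balanced.*

*(i) For all states, $d\lesssim\sqrt{\Lambda_n}\,D$. Hence $D$ has distortion $O(\kappa\log(\kappa n))$.*

*(ii) For $1\le p<n$ and all states, $d\lesssim\sqrt{\Lambda_p}\,(D_{B_p^2}+\varepsilon_p)$. Hence $D_{B_p^2}$ has distortion $O(\kappa\Lambda_p\ln\Lambda_p)$ on the pairs with $d\ge C\sqrt{\Lambda_p}\,\varepsilon_p$, for a universal $C$.*

**Proof** See Appendix A. ■

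For $\kappa=1$, part (i) says that on every connected graph Bourgain's bound is achieved by the diffusion distance of a single random walk along the edges.

### 4.3 Value Function Approximation

The usual way to truncate a heat kernel in the supremum norm costs a factor $\log(1/\min_x\xi(x))\ge\log n$. Balance removes this cost, because the future of every state, however rarely it is visited, soon merges with the future of a landmark.

**Lemma 8** *Let the sampling policy be balanced and $1\le p<n$. Then $\lambda_p\ge2^{-10}\varepsilon_p^{-2}\ln2$. Moreover, there are a set $I\subseteq\{0,\dots,p-1\}$ containing $0$ and a time $s\lesssim\Lambda_p\varepsilon_p^2$ such that, for every state $x$, the function*

$$\rho_x:=\sum_{i\in I}e^{-s\lambda_i}\phi_i(x)\,\phi_i$$

*satisfies $\|\rho_x\|_\infty\le B_p^2$ and $\|\rho_x-\mu_x^s\|_1\le B_p^{-10}$, and such that $\langle d(x,\cdot),\mu_x^s\rangle\lesssim\Lambda_p\varepsilon_p$.*

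**Proof** See Appendix A. ■

This yields the main result.

**Theorem 9** *The slow features of a balanced policy satisfy, simultaneously for all $1\le p<n$,*

$$\operatorname{err}(\mathcal F_p)\;\lesssim\;\kappa^2\,\Lambda_p^{3/2}\ln\Lambda_p\;\,w_p,\qquad\Lambda_p=\ln(16\kappa p^2).$$

**Proof** See Appendix A. ■

The competing space has the same dimension and may be designed separately for each $p$, with full knowledge of the environment. The factor does not involve $n$, so it does not grow when a state space is discretized more finely with $\kappa$ bounded.

### 4.4 Navigation

A small value error does not by itself give good control. Böhmer et al. (2013) saw their greedy robot oscillate between two states. The following rule cannot do so. Given a start $x$ and a goal $g\ne x$, form the potential

$$u:=L^{-1}(\rho_g-\rho_x)=\sum_{i\in I\setminus\{0\}}\frac{e^{-s\lambda_i}}{\lambda_i}\big(\phi_i(g)-\phi_i(x)\big)\phi_i\;\in\mathcal F_p .$$

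For $p=n$, take all indices and $s=0$. In state $y$, the *ascent rule* chooses among these options with probability proportional to their weights:

- move to a neighbor $z$, with weight $c(y,z)\,(u(z)-u(y))^+$;
- stop, with weight $\xi(y)\,(\rho_g^+(y)+\rho_x^-(y))$.

Here $\pm$ denote positive and negative parts, and the agent stops if all weights vanish. Every move increases $u$. A move takes at most $\kappa$ expected steps, using a local controller that does not depend on the goal.

For the self-adjoint policy of Theorem 5, a move is a single action, and $u$ is the limit as $\gamma\to1$ of the least-squares temporal difference solution for the reward $\rho_g-\rho_x$ (Böhmer et al., 2013, Lemma 8). The rule is then one policy evaluation followed by one randomized improvement step.

**Theorem 10** *Let the sampling policy be balanced.*

*(i) For $p=n$, the rule started in $x$ stops in $g$ after $O(\Lambda_nT(x,g))$ expected moves.*

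*(ii) For $1\le p<n$, start the rule from the density $\mu_x^s$. With probability at least $9/10$, it makes*

$$O\big(\Lambda_p\ln\Lambda_p\,(T(x,g)+\kappa r_p)\big)$$

*moves and stops within graph distance $O(\kappa\,r_p\Lambda_p^{3/2}\ln\Lambda_p)$ of $g$.*

**Proof** See Appendix A. ■

In part (ii), start and goal are both blurred to the resolution of $p$ features. The starting density does not depend on the goal. By Lemma 8, its mean distance from $x$ obeys the same bound as the final distance from $g$.

## 5. Analysis of Examples

### 5.1 Uniform Sampling

Böhmer et al. (2013) suggested that a uniform policy and a uniform state distribution might be optimal. In general they are far from it.

**Proposition 11** *There are families of deterministic environments with three actions and $\kappa=1$ in which the uniform policy has a uniform steady state and, respectively,*

*(i) $\operatorname{err}(\mathcal F_p)\gtrsim(p/\log p)\,w_p$ for some $p$ of order $n^{1/8}$;*

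*(ii) $D$ has distortion $\gtrsim n^{3/8}$;*

*(iii) the ascent rule with all features needs $\gtrsim\sqrt n$ expected moves between two neighbors.*

**Proof** See Appendix A. ■

### 5.2 Limits for Every Sampling Policy

**Proposition 12** *For infinitely many $n$:*

*(i) some environment with $\kappa=1$ forces distortion $\gtrsim\log n$ on every Euclidean representation;*

*(ii) in some environment with $\kappa=1$, every irreducible sampling policy has two neighbors between which the ascent rule with all features needs $\gtrsim\log n$ expected moves;*

*(iii) in some environment with $\kappa=n-1$, the distance $D$ has distortion $\gtrsim\kappa/\log n$ under every policy.*

**Proof** See Appendix A. ■

The logarithms in Theorems 7(i) and 10(i) are therefore sharp. The factor $\kappa$ in Theorem 7(i) is necessary up to logarithms.

## 6. Discussion

### 6.1 Computing the Sampling Policy

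Theorem 5 rests on Brouwer's theorem. This article does not give a polynomial-time algorithm for a single balanced policy. The guarantees that use all features can be reached efficiently with a few policies.

**Proposition 13** *Given $P$, one can compute in polynomial time at most $\lceil\log_2n\rceil$ admissible policies, and assign one of them to each pair of states, such that*

$$d/\sqrt{\Lambda_n}\lesssim D\lesssim\sqrt{\ln n}\;T$$

*and the conclusion of Theorem 10(i) hold for every pair under its assigned policy.*

**Proof** See Appendix A. ■

### 6.2 Open Questions

The results concern exact slow features on finite state spaces. Estimation from a finite trajectory is not analyzed, and no continuum limit is constructed. Theorem 9 covers optimal value functions, but not the values of arbitrary intermediate policies, and it does not imply that least-squares policy iteration converges. The best power of $\log p$ in Theorem 9 is also open.

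## 7. Summary

In environments with bounded recovery time, the hypothesis that diffusion distances give good approximation spaces holds with two amendments. Futures should be compared in the Hellinger sense, and the sampling policy should be balanced. One such policy yields a metric of worst-case optimal distortion and a single ordered basis. Every initial segment of this basis is nearly the best of its size for the set of all tasks, and supports navigation at its own resolution, however many states the environment has.

## Appendix A. Proofs

Two auxiliary facts, Lemmas 14 and 15, are proved at the end and use none of the other lemmas or theorems. For densities, the following inequalities are used repeatedly:

$$\|\sqrt\alpha-\sqrt\beta\|_2^2\le\|\alpha-\beta\|_1\le2\|\sqrt\alpha-\sqrt\beta\|_2.\tag{4}$$

**Proof of Lemma 1** In a discounted task, $0\le V\le1/(1-\gamma)$. Let $J$ be the duration of an optimal trip from $x$ to $y$. Since $1-\gamma^J\le(1-\gamma)J$,

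$$V(x)\ge\mathbb E[\gamma^J]\,V(y)\ge V(y)-\vec T(x,y).$$

For goal tasks the same bound is the triangle inequality. One of the goals $\{x\}$ and $\{y\}$ attains $T(x,y)$.

The landmarks $z_1,\dots,z_{p+1}$ have pairwise distances at least $r_p$. If $\dim\mathcal F\le p$, some signed weights $\omega$ on these landmarks, with $\sum|\omega|=1$, annihilate $\mathcal F$. Choose the sign so that the positive weights sum to at least $1/2$. Let $G$ consist of those of the $p+1$ landmarks with $\omega\le0$; if there are none, let it consist of one with the smallest weight. The remaining landmarks have positive weights of total at least $1/2$. On them $V=-\vec T(\cdot,G)\le-r_p$, while $V=0$ on $G$. Hence $\|V-f\|_\infty\ge|\sum\omega V|\ge r_p/2$ for all $f\in\mathcal F$.

Finally, $p$ balls of radius $r_p\ge1$ cover $\mathcal X$, and a shortest path has at most $2r_p+1\le3r_p$ states in each of them. ■

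**Proof of Lemma 4** By the symmetry $\mu_x^t(z)=\mu_z^t(x)$ and Lemma 14,

$$\mathbb E_\eta[D_b^2]=\sum_z\xi(z)\int_0^\infty2\,\mathcal E\big(\sqrt{\mu_z^t\wedge b}\big)\,dt\le\frac12\sum_z\xi(z)\min\Big\{\ln\frac1{\xi(z)},\,1+\ln b\Big\}.$$

The entropy of $\xi$ is at most $\ln n$. ■

**Proof of Theorem 5** For $\nu\in\mathcal M$, let $\eta(\nu):=(\eta_0+\nu)/2$. With the diffusion distances of this admissible steady state and the caps $b_j:=\exp(2^j-1)$, define

$$G_\nu:=\frac{D^2}{\ln n}+\sum_{j\ge1}\frac{D_{b_j}^2}{2^j\,j(j+1)}.$$

Lemma 4 gives $\mathbb E_{\eta(\nu)}[G_\nu]\le1$. As $\nu\le2\eta(\nu)$, it follows that $\mathbb E_\nu[G_\nu]\le2$.

The integrands in Definition 2 are continuous in $\nu$. By (4) and Lemma 15, they are all bounded by $2\sqrt{B_n}\exp(-t/B_n^2)$. So $G_\nu$ is continuous in $\nu$, and so is the vector $g_\nu(x,a):=\sum_yP(y|x,a)G_\nu(x,y)$.

Map $\nu$ to the Euclidean projection of $\nu+g_\nu$ onto $\mathcal M$. By Brouwer's theorem this map has a fixed point $\nu^*$. The optimality condition of the projection reads $g_{\nu^*}\cdot(\nu-\nu^*)\le0$, that is,

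$$\mathbb E_\nu[G_{\nu^*}]\le\mathbb E_{\nu^*}[G_{\nu^*}]\le2\qquad\text{for all }\nu\in\mathcal M .$$

Thus the distances of $\eta(\nu^*)$ satisfy $\mathbb E_\nu[D^2]\le2\ln n$. Given $b\ge16$, take the least $j$ with $b_j\ge b$. Then $2^j\le2.73\ln b$, $j\le2.9\ln\ln b$ and $j+1\le3.9\ln\ln b$. Hence

$$\mathbb E_\nu[D_b^2]\le2^{j+1}j(j+1)\le64\ln b\,(\ln\ln b)^2 .$$

If $\kappa=1$, run the argument on the convex hull of the round trips across single edges. This set contains $\eta_0$, and its irreducible chains are reversible. The conclusion is that $G_{\nu^*}\le2$ on every edge, which again covers all $\nu\in\mathcal M$. ■

**Proof of Lemma 6** For $t>0$, put

$$g:=H_t(\alpha-\beta),\qquad m:=H_t(\alpha+\beta)>0,\qquad v:=g/m,\qquad Q(t):=\langle v^2,m\rangle .$$

Then $Q\le2$ and $Q\le2\|\sqrt{H_t\alpha}-\sqrt{H_t\beta}\|_2^2$. Let a bar denote the mean over the two ends of an edge. From $\nabla g=\bar v\nabla m+\bar m\nabla v$ and $\nabla(v^2)=2\bar v\nabla v$ one obtains

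$$-Q'=2\mathcal E(v,g)-\mathcal E(v^2,m)=2\sum_ec_e\,\bar m\,(\nabla_ev)^2 .$$

Label the ends of each edge so that $m_1\ge m_2$. Then $g_1-g_2=v_1(m_1-m_2)+m_2(v_1-v_2)$, and so

$$|\nabla g|\le2|v_1|\sqrt{m_1}\,|\nabla\sqrt m|+\bar m\,|\nabla v| .$$

The edges at a state $y$ have total weight at most $\xi(y)$. Hence $\sum_ec_ev_1^2m_1\le Q$ and $\sum_ec_e\bar m\le1$. The Cauchy–Schwarz inequality gives

$$N(g)\le2\sqrt{Q\;\mathcal E(\sqrt m)}+\sqrt{-Q'/2}.\tag{5}$$

Let $t_1:=B^3t_0$ and $A:=\int_0^{t_1}Q\,dt$. Lemma 14, applied to $(\alpha+\beta)/2$, gives $\int_0^\infty\mathcal E(\sqrt m)\,dt\le\frac12\ln B$. So the first term of (5) has integral at most $\sqrt{2A\ln B}$ over $[0,t_1]$. For the second term, Cauchy–Schwarz and integration by parts give

$$\Big(\int_0^{t_1}\sqrt{-Q'}\,dt\Big)^2\le\int_0^{t_1}\frac{dt}{t_0+t}\;\int_0^{t_1}(t_0+t)(-Q')\,dt\le\ln(1+B^3)\,(2t_0+A).$$

Finally, $L^{-1}(\alpha-\beta)=\int_0^{t_1}g\,dt+L^{-1}H_{t_1}(\alpha-\beta)$. By (3) and $\lambda_1t_1\ge B$, the last term has $N\le e^{-B}\cdot2\sqrt B\cdot B\sqrt{t_0}\le\sqrt{t_0}$. Since $N$ is a seminorm, the three bounds add up to the claim. ■

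**Proof of Theorem 7** By (3) with $f=d(\cdot,y)$, one has $d(x,y)\le N(L^{-1}(\mu_x^0-\mu_y^0))$.

(i) Apply Lemma 6 with $B=B_n$ and $t_0=1$. Lemma 15 verifies the hypotheses and shows that $t_0\le6D(x,y)^2$ for $x\ne y$. Thus, for every admissible policy,

$$d(x,y)\le N\big(L^{-1}(\mu_x^0-\mu_y^0)\big)\lesssim\sqrt{\Lambda_n}\,D(x,y).\tag{6}$$

The distortion bound follows from (2) and $T\le\kappa d$.

(ii) Let $x',y'$ be the nearest of the first $p$ landmarks to $x,y$. Apply Lemma 6 to $\mu^0_{x'},\mu^0_{y'}$ with $B=B_p$ and $t_0=2^{10}\varepsilon_p^2$. The hypothesis on $\lambda_1$ is (9) below, whose proof does not use this theorem. This gives $d(x',y')\lesssim\sqrt{\Lambda_p}\,(D(x',y')+\varepsilon_p)$. The cap $B_p^2$ is inactive at $x'$ and $y'$, so by (2),

$$D(x',y')=D_{B_p^2}(x',y')\le D_{B_p^2}(x,y)+2\varepsilon_p .$$

It remains to use $d(x,y)\le d(x',y')+2r_p$ and $r_p\le\varepsilon_p$. ■

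**Proof of Lemma 8** Drop the index $p$ from $B$, $\Lambda$ and $\varepsilon$. Assign each state to a nearest one of the first $p$ landmarks. This partitions $\mathcal X$ into $p$ *cells*.

*Step 1: merging.* Let $z$ be the landmark of $x$, and put $q(t):=\|\mu_x^t-\mu_z^t\|_1$. Both functions are densities and $\mu_z^t\le B$, so

$$q(t)=2\big\|(\mu_z^t-\mu_x^t\wedge B^2)^+\big\|_1\le4\Big\|\sqrt{\mu_z^t}-\sqrt{\mu_x^t\wedge B^2}\Big\|_2 .$$

By (2), $D_{B^2}(x,z)\le\varepsilon$. As $q$ is nonincreasing,

$$\int_0^\infty q^2\,dt\le16\varepsilon^2,\qquad q(t)\le4\varepsilon/\sqrt t.\tag{7}$$

Put $t_*:=2^{10}\varepsilon^2$ and $H:=H_{t_*}$. Then $q(t_*)\le1/8$ and $\|\mu_z^{t_*}\|_2\le\sqrt B$. Hence every function $f$ satisfies

$$\|Hf\|_\infty\le\sqrt B\,\|f\|_2+\tfrac18\|f\|_\infty.\tag{8}$$

*Step 2: eigenvalues.* Choose $f\ne0$ in $\operatorname{span}\{\phi_0,\dots,\phi_p\}$ such that $Hf$ has mean zero on every cell. For $x,y$ in the same cell, $\|\mu_x^{t_*}-\mu_y^{t_*}\|_1\le1/4$. By Cauchy–Schwarz,

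$$(Hf(x)-Hf(y))^2\le\tfrac14\big(H(f^2)(x)+H(f^2)(y)\big).$$

Multiply by $\xi(x)\xi(y)/(2\xi(C))$, and sum over $x,y\in C$ and over all cells $C$. This gives $\|Hf\|_2^2\le\frac14\|f\|_2^2$. Hence $e^{-t_*\lambda_p}\le1/2$, which is the eigenvalue bound. Its case $p=1$, together with $\varepsilon_1\le3p\varepsilon$ from Lemma 1, gives

$$\lambda_1t_*\ge\frac{\ln2}{9p^2}\ge\frac1B.\tag{9}$$

*Step 3: truncation.* Let $I:=\{i:e^{-t_*\lambda_i}>1/2\}$, a subset of $\{0,\dots,p-1\}$. For $i\in I$, (8) gives $\frac12\|\phi_i\|_\infty\le\sqrt B+\frac18\|\phi_i\|_\infty$. So $\|\phi_i\|_\infty\le3\sqrt B$, and $\|\rho_x\|_\infty\le9pB\le B^2$ for any $s$.

Let $\|f\|_\infty\le1$ and $g:=f-\sum_{i\in I}\langle f,\phi_i\rangle\phi_i$. Then $\|H^kg\|_2\le2^{-k}$ and $\|g\|_\infty\le1+3\sqrt{pB}\le2B$. Induction with (8) gives $\|H^kg\|_\infty\le2B\cdot2^{-k}$. Take $k:=\lceil\log_2(2B^{11})\rceil$ and $s:=kt_*$. Since $\langle f,\mu_x^s-\rho_x\rangle=H^kg(x)$, it follows that $\|\mu_x^s-\rho_x\|_1\le B^{-10}$. Note that $2^{10}\Lambda\varepsilon^2\le s\lesssim\Lambda\varepsilon^2$.

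*Step 4: displacement.* Put

$$\Delta(t):=\max_x\langle d(x,\cdot),\mu_x^t\rangle,\qquad M:=\sup_{t\ge s}\Delta(t)/\sqrt t<\infty .$$

Every 1-Lipschitz $f$ satisfies $\|f-H_tf\|_\infty\le\Delta(t)$. Fix $t\ge s$ and a state $x$ with landmark $z$, and let $f:=d(x,\cdot)$. By Lemma 14, $H_tf(z)\le\varepsilon+\sqrt{t\Lambda}$. With $t_j:=2^jt$, telescoping gives

$$H_tf-\langle f,1\rangle=\sum_{j\ge0}H_{t_j}(f-H_{t_j}f),\qquad\text{so}\qquad H_tf(x)-H_tf(z)\le\sum_{j\ge0}q(t_j)\,\Delta(t_j).$$

Split the sum at $j_0:=\lceil2\log_2(3p)\rceil\le2\Lambda$. By monotonicity and (7), $\sum_jt_j\,q(t_j)^2\le32\varepsilon^2$. By Cauchy–Schwarz, the terms with $j<j_0$ sum to at most $8M\varepsilon\sqrt\Lambda$. For the other terms, use $\Delta\le3p\varepsilon$ and $q(t_j)\le4\cdot2^{-j/2}$; they sum to at most $14\varepsilon$. Therefore

$$\Delta(t)\le\sqrt{t\Lambda}+15\varepsilon+8M\varepsilon\sqrt\Lambda .$$

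Dividing by $\sqrt t\ge32\varepsilon\sqrt\Lambda$ gives $M\le\sqrt\Lambda+1+M/4$. Hence $\Delta(s)\lesssim\sqrt{s\Lambda}\lesssim\Lambda\varepsilon$. ■

**Proof of Theorem 9** By Lemma 1, every $V\in\mathcal V$ is $\kappa$-Lipschitz. Since $\mathcal F_p$ contains the constants, we may subtract one and assume $\|V\|_\infty\le3\kappa p\,r_p$. The function $f(x):=\langle V,\rho_x\rangle$ lies in $\mathcal F_p$. By Lemma 8,

$$|V(x)-f(x)|\le\kappa\,\langle d(x,\cdot),\mu_x^s\rangle+\|V\|_\infty B_p^{-10}\lesssim\kappa\Lambda_p\varepsilon_p .$$

Insert the definition of $\varepsilon_p$ and use $r_p\le2w_p$. ■

**Proof of Theorem 10** Put $\sigma:=\rho_x^++\rho_g^-$ and $\theta:=\rho_g^++\rho_x^-$, so that $Lu=\theta-\sigma$. Let $\mathrm{in}(y)$ and $\mathrm{out}(y)$ be the total weights of the moves into and out of $y$. Their difference is $\xi(y)Lu(y)$, so

$$\mathrm{in}(y)+\xi(y)\sigma(y)=\mathrm{out}(y)+\xi(y)\theta(y).$$

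Start the rule from the measure $\xi\sigma$. By induction over the states in order of increasing $u$, the mass passing through $y$ equals the left side, and each option at $y$ receives exactly its weight. So the number of moves has integral $N(u)$, and the stopping state has the measure $\xi\theta$.

(i) Here $\xi\sigma$ and $\xi\theta$ are the point masses at $x$ and $g$. Apply (6) and (2).

(ii) Keep the notation of the proof of Lemma 8, and put $\delta:=B^{-10}$. For $y\in\{x,g\}$, let $\alpha_y:=\rho_y^+/\|\rho_y^+\|_1$. Since $\langle\rho_y,1\rangle=1$ and $\|\rho_y^-\|_1\le\delta$, this density satisfies

$$\alpha_y\le B^2,\qquad\|\alpha_y-\rho_y\|_1\le2\delta,\qquad\|\alpha_y-\rho_y\|_2\le B\sqrt{2\delta}.$$

By (3) and (9), $N(u-L^{-1}(\alpha_g-\alpha_x))\le2B\sqrt{2\delta}\sqrt{Bt_*}\lesssim\varepsilon$. Moreover, since $H_t\alpha_y\le B^2$,

$$\Big\|\sqrt{H_t\alpha_y}-\sqrt{\mu_y^{s+t}\wedge B^2}\Big\|_2^2\le\|H_t\alpha_y-\mu_y^{s+t}\|_1\le3\delta .$$

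Apply Lemma 6 to $\alpha_g,\alpha_x$ with the bound $B^2$ and $t_0=t_*$. Its integral is at most $2D_{B^2}(x,g)^2+24\delta B^6t_*$. With (2),

$$N(u)\lesssim\sqrt\Lambda\,\big(D_{B^2}(x,g)+\varepsilon\big)\lesssim\Lambda\ln\Lambda\,\big(T(x,g)+\kappa r_p\big).$$

Finally, $\|\sigma-\mu_x^s\|_1\le2\delta$ and $\|\theta-\mu_g^s\|_1\le2\delta$. Start the rule from $\mu_x^s$ and apply Markov's inequality. It makes more than $25N(u)$ moves with probability at most $1/25+2\delta$. It stops farther than $25\Delta(s)$ from $g$ with probability at most $1/25+4\delta$. These probabilities sum to less than $1/10$. ■

**Proof of Proposition 11** A graph of maximal degree three defines an environment with one action per incident edge, in which unused actions stay in place. Under the uniform policy, $\xi=1/n$ and $c_e=1/(3n)$.

(i) Attach a corridor of $\ell=2^k$ states to the root of a complete binary tree of depth $8k$. Then $n$ has order $\ell^8$. Let $p:=\ell+1$. The indicators of the tree and of the corridor states show that $w_p\le8k$. The indicators of the $2\ell$ subtrees rooted at depth $k+1$ show, by the min-max principle, that $\lambda_p\lesssim\ell^{-7}$.

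Suppose that $f\in\mathcal F_p$ is within $\ell/4$ of the value of reaching the dead end of the corridor. Then $\|f\|_2\lesssim\ell$ and $\|Lf\|_\infty\le\sqrt n\,\lambda_p\|f\|_2\lesssim\ell^{-2}$. Summing $Lf$ from the dead end shows that $f$ changes by $O(1/\ell)$ across each corridor edge, and so by $O(1)$ along the whole corridor. The value changes by $\ell-1$, a contradiction for large $k$. Hence $\operatorname{err}(\mathcal F_p)\ge\ell/4$.

(ii) In the same graph, the two main subtrees give $\lambda_1\lesssim1/n$. Let $x$ and $y$ maximize and minimize $\phi_1$. Testing against $\phi_1$ gives $\|\mu_x^t-\mu_y^t\|_1\ge e^{-\lambda_1t}$. By (4), $D(x,y)^2\ge1/(8\lambda_1)\gtrsim n$, whereas $T(x,y)\lesssim n^{1/8}$. For two sibling leaves, $\mu^0_x-\mu^0_y$ is an eigenfunction with eigenvalue $1/3$. So $D^2\le6$ by (4), whereas $T=2$.

(iii) Take two complete binary trees with $\ell$ leaves each. Join corresponding leaves by paths of length $\ell$, and join the roots $x,g$ by an edge. Then $n$ has order $\ell^2$. With all features, the rule follows the unit electrical current from $x$ to $g$. The network without the edge $\{x,g\}$ has less than three times the resistance of that edge. So with probability at least $1/4$ the agent makes at least $\ell$ moves. ■

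**Proof of Proposition 12** (i) This is the lower bound of Linial et al. (1995) for expanders of constant degree.

(ii) Take a connected cubic graph of girth $\gtrsim\log n$. For an edge $e=\{x,g\}$, the rule moves directly to $g$ with probability $c_eR_e$, where $R_e$ is the effective resistance. Foster's theorem states that $\sum_ec_eR_e=n-1$. There are $3n/2$ edges, so this probability is at most $2/3$ for one of them. Every other simple path from $x$ to $g$ closes a cycle with $e$.

(iii) Take a directed cycle with one action. Then $n/2\le T<n$ for distinct states, and the only policy is admissible. Neighbors have $D^2\le\frac12\ln n$, by Lemma 4 and symmetry. Opposite states have $D\gtrsim n/\sqrt{\log n}$, by (6). ■

**Proof of Proposition 13** Travel times and round trips are computable by linear programming. Let $U$ be the set of unassigned pairs, initially all of them. Form the admissible steady state

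$$\eta:=\tfrac12\eta_0+\tfrac1{2|U|}\sum_{\{x,y\}\in U}\nu_{xy}.$$

By (1) and Lemma 4, the mean of $D^2/T^2$ over $U$ is at most $\ln n$. So at least three quarters of the pairs in $U$ have $D^2\le4T^2\ln n$. Estimate the ratios $D^2/T^2$ within a constant factor, assign this policy to the $\lceil3|U|/4\rceil$ pairs with the smallest estimates, and repeat. After $\lceil\log_2n\rceil$ rounds $U$ is empty. The claims follow from (6) and the flow identity in the proof of Theorem 10.

For the estimates, note that the integrand of $D^2$ is at most 2, is at most $2\sqrt{B_n}\exp(-t/B_n^2)$, and is nonincreasing because Markov kernels contract the Hellinger distance. Since $D^2\ge1/6$, its values at the $O(\Lambda_n)$ times $2^j/12\le B_n^3$ determine $D^2$ within a constant factor. Each time requires one matrix exponential, computed to polynomially many bits. ■

**Lemma 14** *For an irreducible policy, a density $\alpha$ and a cap $b\in[1,\infty]$,*

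$$\int_0^\infty\mathcal E\big(\sqrt{H_t\alpha\wedge b}\big)\,dt\le\tfrac14\min\{\langle\alpha,\ln\alpha\rangle,\,1+\ln b\}.$$

*If $\alpha\le B$ and $f$ is 1-Lipschitz, then $|\langle f,H_t\alpha-\alpha\rangle|\le\sqrt{t\ln B}$.*

**Proof** Let $\Phi(a):=a\ln a$ for $a\le b$, continued by its tangent line for $a>b$. Then $\Phi$ is convex, $\Phi'(a)=1+\ln(a\wedge b)$, and $\Phi(a)\le\min\{a\ln a,\,a(1+\ln b)\}$. The inequality $(a-a')(\ln a-\ln a')\ge4(\sqrt a-\sqrt{a'})^2$, applied to the capped values, gives

$$(a-a')\big(\Phi'(a)-\Phi'(a')\big)\ge4\big(\sqrt{a\wedge b}-\sqrt{a'\wedge b}\big)^2 .$$

For $m:=H_t\alpha$, which is positive when $t>0$, it follows that

$$-\frac d{dt}\langle\Phi(m),1\rangle=\mathcal E(m,\Phi'(m))\ge4\,\mathcal E(\sqrt{m\wedge b}).$$

By Jensen's inequality, $\langle\Phi(m),1\rangle\ge\Phi(1)=0$. Integration proves the first claim.

For the second, write $|\nabla m|=|\nabla\sqrt m|\,(\sqrt{m_1}+\sqrt{m_2})$. Cauchy–Schwarz gives $|\frac d{dt}\langle f,m\rangle|\le N(m)\le\sqrt{2\mathcal E(\sqrt m)}$. Integrate over $[0,t]$, apply Cauchy–Schwarz again, and use the first claim with $b=\infty$. ■

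**Lemma 15** *An admissible policy is irreducible and satisfies $\xi(z_i)\ge1/B_i$, $\lambda_1\ge B_n^{-2}$, and $D(x,y)^2\ge1/6$ for $x\ne y$.*

**Proof** Admissibility gives $\eta\ge\nu_{z_iz_i'}/(4i^2)$. These round trips connect the ends of every tree edge in both directions, so the chain is irreducible. The $i$-th trip visits $z_i$ and has expected length at most $2\kappa$, so $\xi(z_i)\ge1/(8\kappa i^2)$.

By (1), $(f(z_i)-f(z_i'))^2\le8\kappa^2n^2\,\mathcal E(f)$. Summing along the tree gives $(f(x)-f(z_1))^2\le8\kappa^2n^4\,\mathcal E(f)$ for all $x$. This bounds the variance of $f$ by $B_n^2\,\mathcal E(f)$.

The chain $H_t$ jumps at rate at most one. At time $t$ it is in $x$ with probability at least $1-t$ if it started there, and at most $t$ otherwise. By (4), $D(x,y)^2\ge\int_0^{1/2}(1-2t)^2\,dt=1/6$. ■
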